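\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\TT}{\mathbf{T}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{The mis\`ere tree search game on almost all labelled trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the mis\`ere tree search game, two players alternately guess vertices of a tree, each trying to avoid a hidden, uniformly chosen poisoned vertex. Andrews solved the game on paths and stars and asked how it behaves on general trees. We give an asymptotic answer for two optimal players on almost all labelled trees. On a uniformly random labelled tree with $n$ vertices, with probability tending to one, the first player's winning probability is
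$$\frac12+(1+o(1))\frac{\log n}{4n\log\log n}.$$
We also find its mean to within $O(\log\log n/n)$ and prove a Gaussian upper bound on its fluctuations. The proof rests on a Nim-sum structure: in any tree, a pendant star can be moved across vertices of smaller degree, and two equal stars at such a vertex cancel.
\end{abstract}

\section{Overview and main results}

\subsection{Introduction and definitions}

This paper concerns optimal play in the mis\`ere tree search game $MS(T)$. One vertex of a tree $T$, chosen uniformly and hidden from both players, is poisoned. The players guess vertices alternately, and guessing the poisoned vertex loses. After any other guess $v$, play moves to the component of $T-v$ that holds the poison. We write $W(T)$ for the probability that the first player wins when both play optimally.

Boppana and Lewis \cite{BL} introduced the version in which finding the hidden vertex wins. They showed that its value depends only on the number $n$ of vertices, and they proposed the mis\`ere version. Andrews \cite{Andrews} showed that in mis\`ere play the shape of the tree matters. On a star $W=(n-1)/n$, while on a path $W$ is within $1/(2n)$ of $1/2$ and the favourite depends on $n$ modulo $4$. The main question left in \cite{Andrews} is to describe the game on other trees, and it is suggested there that something like a Nim-sum may be involved.

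We find such a Nim-sum structure and use it to solve the game asymptotically on a uniformly random labelled tree. This is the setting of the cutting process of Meir and Moon \cite{MM}, with which \cite{Andrews} compares the game. Games and recursions on random trees have been studied by Holroyd and Martin \cite{HM}, Martin and Stasi\'nski \cite{MS}, and Broutin, Devroye and Fraiman \cite{BDF}. In those works the value at a vertex is computed from the values at its children. Here every subtree is a position of the game, so a different method is needed.

A \emph{branch at $v$} is a component of $T-v$. Define recursively
\begin{equation}\label{rec}
d(T,v)=\sum_{A}\bigl(1-d(A)\bigr)=\deg v-\sum_A d(A),\qquad d(T)=\max_{v\in T}d(T,v),
\end{equation}
where $A$ runs over the branches at $v$. A single vertex has $d=0$. If $|T|=n$, the guess $v$ followed by optimal play wins with probability $\frac1n\sum_A|A|(1-W(A))$. By induction this equals $\frac12+\frac{d(T,v)-1}{2n}$, and so
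\begin{equation}\label{W}
W(T)=\frac12+\frac{d(T)-1}{2n}.
\end{equation}
We call $d(T)$ the \emph{score} of $T$ and $d(T,v)$ the score of the guess $v$. A tree of score $0$ is \emph{null}. We will see that $d(T)\ge0$ always, so the null trees are those on which the second player is the favourite.

For $u\in T$ and $k\ge1$, let $T+_uk$ be the tree obtained by adding a new vertex $c$, adjacent to $u$ and to $k-1$ new leaves. We call the added part a \emph{pendant $k$-star} at $u$, with \emph{centre} $c$ and \emph{size} $k$. Guessing the centre scores $k-d(T)$.

\subsection{Main results}

Our first theorem gives exact rules for pendant stars.

\begin{theorem}\label{rules}
Let $T$ be a tree, let $u,u'\in T$ and let $k\ge2$.
\begin{enumerate}
\item If every vertex of the path from $u$ to $u'$, including its ends, has degree less than $k$ in $T$, then $d(T+_uk)=d(T+_{u'}k)$.
\item If $u$ has degree less than $k$ in $T$, then $d(T+_uk+_uk)=d(T)$.
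\item Let $T'$ be obtained by attaching pendant stars of sizes $k_1,\dots,k_r\ge2$ at vertices of $T$. If every vertex of $T$ has degree at most $\min_i k_i$ in $T'$, then $d(T')$ is the number of ones in the binary expansion of the Nim-sum (bitwise XOR)
$$(2^{d(T)}-1)\oplus(2^{k_1}-1)\oplus\dots\oplus(2^{k_r}-1).$$
\end{enumerate}
\end{theorem}

The proof is in section 2. For paths, part 3 gives $d(P_{n+2})=2-d(P_n)$, which explains the period $4$ found in \cite{Andrews}.

Let $\TT_n$ be uniformly distributed over the $n^{n-2}$ labelled trees on $n$ vertices. Let $\rho$ be the probability that a Galton--Watson tree with Poisson$(1)$ offspring distribution is null. The trees with one and two vertices show that $e^{-1}\le\rho<1$. Let $m_n$ be the least positive integer $m$ with $n\rho^m\le m!$. By Stirling's formula,
$$m_n=\frac{\log n}{\log\log n-\log\log\log n-1-\log\rho+o(1)}.$$
The following is our main result.

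\begin{theorem}\label{main}
As $n\to\infty$,
$$\EE\,W(\TT_n)=\frac12+\frac{m_n+O(\log\log n)}{4n},$$
and for every fixed $x>0$,
$$\PP\left(\Bigl|W(\TT_n)-\frac12-\frac{m_n}{4n}\Bigr|\ge\frac{x\sqrt{m_n}}{4n}\right)\le2e^{-x^2/2}+o(1).$$
In particular,
$$\frac{n\log\log n}{\log n}\Bigl(W(\TT_n)-\frac12\Bigr)\longrightarrow\frac14\quad\text{in probability,}$$
and the first player is the favourite on almost all labelled trees.
\end{theorem}

We prove this in section 3. The maximum degree of $\TT_n$ is asymptotic to $\log n/\log\log n$ in probability \cite{Moon}, so the score of a typical tree is asymptotically half of its maximum degree.

On a path it is optimal to guess a neighbour of an end vertex \cite{Andrews}. In section 4 we show that a similar opening keeps almost all of the first player's advantage on a random tree.

\begin{theorem}\label{opening}
Let $c_n$ be the centre of any largest pendant star of $\TT_n$. Then $d(\TT_n,c_n)/d(\TT_n)\to1$ in probability.
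\end{theorem}

Several ideas come from the classical theory of sums of games. A pendant $k$-star resembles the switch $\{k\mid-k\}$, and the alternating sum behind part 3 of Theorem \ref{rules} is the familiar value of a sum of switches \cite{WW}. Proposition \ref{triangle} is an analogue of Milnor's inequalities \cite{Milnor} and of the colon principle of Hackenbush \cite{WW}. The factor of one half is the one that appears in Berlekamp's enriched environments \cite{Berlekamp}. Our game is not a sum, since one guess can separate many stars, so we prove the statements we need directly.

\section{Two optimal players on a general tree}

We first study how the score responds to changes in the tree. For a branch $A$, let $T/A$ be the tree in which $A$ is contracted to a single leaf.

We also need a relaxed form of a bound on the maximum degree. Let $k\ge1$ and $0\le b\le k$ be integers, and let $K$ be a non-empty subtree of $T$. For $v\in K$ put
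$$w(v)=\deg v-\sum_A d(A),$$
where the sum is over the branches at $v$ that are disjoint from $K$. We say that $T$ is \emph{$(k,b)$-bounded with core $K$} if $w(v)\le k$ for all $v\in K$ and $\deg v\le b$ for all $v\notin K$. A tree with maximum degree at most $k$ is $(k,0)$-bounded with core $T$.

\subsection{Results}

\begin{proposition}\label{basic}
Let $T$ be a tree.
\begin{enumerate}
\item We have $d(T)\ge0$. For every $v$, we have $d(T,v)\le\deg v$ and $d(T,v)\equiv|T|-1\pmod 2$.
\item If $z$ is a leaf, then $|d(T)-d(T-z)|=1$ and $d(T)\ge|d(T-z)-1|$.
\item If $|T|\ge3$, then some optimal guess is not a leaf.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{triangle}
If $A$ is a branch of $T$, then each of $d(T)$, $d(A)$ and $d(T/A)$ is at most the sum of the other two. In particular, contracting a null branch does not change the score.
\end{proposition}

\begin{proposition}\label{reflect}
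Let $T$ be $(k,b)$-bounded with core $K$. Let $v\in K$, let $B$ be a branch at $v$ that meets $K$, and put $g=d(T,v)+d(B)$. Then
$$d(T)+d(B)+g\le2k+b.$$
Consequently, if a tree $T+_uk$ is $(k,b)$-bounded with a core containing $u$ and the new centre, then
\begin{equation}\label{refl}
k\le d(T)+d(T+_uk)\le k+b.
\end{equation}
\end{proposition}

\subsection{Proofs of Propositions \ref{basic} to \ref{reflect}, and Theorem \ref{rules}}

\begin{proof}[Proof of Proposition \ref{basic}]
We prove parts 1 and 2 together by induction on $|T|$, the case $|T|=1$ being clear. Every branch $A$ has $d(A)\ge0$ and $1-d(A)\equiv|A|\pmod2$, which gives the claims about $d(T,v)$.

Let $z$ be a leaf. For $v\ne z$ we have
\begin{equation}\label{leaf}
|d(T,v)-d(T-z,v)|=1.
\end{equation}
Indeed, if $v$ is adjacent to $z$ then one term equal to $1$ is removed from \eqref{rec}, and otherwise we apply the inductive hypothesis to the branch containing $z$. Also $d(T,z)=1-d(T-z)\le1+d(T-z)$. Hence $|d(T)-d(T-z)|\le1$, with equality by parity. Finally, $d(T)$ is at least both $d(T-z)-1$ and $1-d(T-z)$, so it is non-negative.

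For part 3, a leaf scores at most $1$, so by parity it is enough to find a non-leaf with non-negative score. Using the second vertex of a longest path, write $T=T_0+_uk$ with $k\ge2$. If $d(T_0)\le k$, the centre of this star will do. Otherwise an optimal guess $v$ of $T_0$ has degree greater than $k$, and $k$ applications of \eqref{leaf} give $d(T,v)\ge d(T_0)-k>0$.
\end{proof}

Part 1 shows in particular that a star with $j$ edges has score $j$.

\begin{proof}[Proof of Proposition \ref{triangle}]
We use induction on $|T|$. Let $B=T-A$, and let $a\in A$ and $a'\in B$ be adjacent. We claim that
\begin{align}
|d(T,v)-d(T/A,v)|&\le d(A)&&\text{for }v\in B,\label{tri1}\\
|d(T,v)-d(A,v)|&\le d(T/A)&&\text{for }v\in A.\label{tri2}
\end{align}
For $v=a'$ the left side of \eqref{tri1} equals $d(A)$. For $v=a$ the left side of \eqref{tri2} equals $|1-d(B)|$, which is at most $d(T/A)$ by part 2 of Proposition \ref{basic}.

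For any other $v$, let $T'$ be the branch at $v$ containing $a$ and $a'$. If $v\in B$, the left side of \eqref{tri1} is $|d(T')-d(T'/A)|$. If $v\in A$, the left side of \eqref{tri2} is $|d(T')-d(A')|$, where $A'=T'\cap A$ and $T'/A'=T/A$. In both cases the inductive hypothesis for $T'$ proves the claim.

Together, \eqref{tri1} and \eqref{tri2} give $d(T)\le d(A)+d(T/A)$. Applying \eqref{tri2} to an optimal guess of $A$ gives $d(A)\le d(T)+d(T/A)$. The tree $T/A$ has an optimal guess in $B$, by part 3 of Proposition \ref{basic}, or by symmetry if $|B|=1$. Applying \eqref{tri1} to it gives $d(T/A)\le d(T)+d(A)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{reflect}]
We use induction on $|T|$. Since scores of trees are non-negative, a guess $x$ scores at most $w(x)$ if $x\in K$, and at most $b$ otherwise. For the same reason,
$$g=\deg v-\sum_{A\ne B}d(A)\le w(v)\le k.$$
Let $p$ be the neighbour of $v$ in $B$. It lies in $K$, because $K$ is connected. The tree $B$ is $(k,b)$-bounded with core $K\cap B$: the value $w(p)$ falls by one and the other values are unchanged. Hence $d(B)\le k$ and $d(B,p)\le k-1$.

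Suppose that a branch $A\ne B$ at $v$ meets $K$ and has more than one vertex. Contract it, and put the new leaf in the core. The tree remains $(k,b)$-bounded, $g$ increases by $d(A)$, and by Proposition \ref{triangle} the score decreases by at most $d(A)$. The result then follows by induction.

We may therefore assume that every vertex of $K$ outside $B\cup\{v\}$ is a leaf of $T$. Choose an optimal guess $x$ that is not a leaf, or take $x=v$ if $|T|=2$. There are four cases.
\begin{enumerate}
\item If $x\notin K$, then $d(T)\le b$, while $d(B)\le k$ and $g\le k$.
\item If $x=v$, then $d(T)+d(B)+g=2g\le2k$.
\item If $x=p$, let $T'=T-B$. Then $d(T')\ge d(T',v)=g-1$, so
$$d(T)=d(B,p)+1-d(T')\le d(B,p)+2-g.$$
The number $d(B,p)+d(B)$ is even and at most $2k-1$, so it is at most $2k-2$. Thus $d(T)+d(B)+g\le2k$.
\item If $x\in K\cap B$ and $x\ne p$, let $T'$ be the branch at $x$ containing $v$. Put $B'=T'\cap B$ and $g'=d(B,x)+d(B')$. Then $d(T)=g'-d(T')$ and $d(T')\ge d(T',v)=g-d(B')$. Therefore
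$$d(T)+d(B)+g\le d(B)+d(B')+g'.$$
The branch $B'$ of $B$ at $x$ contains $p\in K$, so the right side is at most $2k+b$ by the inductive hypothesis for $B$.
\end{enumerate}
For the upper bound in \eqref{refl}, apply this result in $T+_uk$ with $v$ the new centre and $B=T$, so that $g=k$. The lower bound holds because the centre scores $k-d(T)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rules}]
\textbf{Part 1.} We may assume that $u$ and $u'$ are adjacent, and we use induction on $|T|$. By symmetry it is enough to show that $d(T+_uk)\le d(T+_{u'}k)$. Let $x$ be an optimal guess of $T+_uk$ that is not a leaf. If $x\in T\setminus\{u,u'\}$, then $x$ has the same score in both trees, by the inductive hypothesis for the branch containing $u$ and $u'$.

In the other cases we show that $x$ scores at most $k-d(T)$, which is the score of the centre in $T+_{u'}k$. This is clear if $x$ is the centre.

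If $x=u$, let $j=\deg_Tu$ and let $\sigma$ be the sum of the scores of the branches of $T$ at $u$. Contracting these branches gives $d(T)\le j+\sigma$. As $j\le k-1$, the score of $x$ is
$$j+1-\sigma-(k-1)\le k-j-\sigma\le k-d(T).$$

If $x=u'$, let $j=\deg_Tu'$, let $A$ be the branch of $T$ at $u'$ containing $u$, and let $\sigma$ be the sum of the scores of the other branches at $u'$. Contracting those branches and then adding $k-j$ leaves at $u'$ gives
$$d(T)\le\sigma+d(A+_uj)\le\sigma+k-j+d(A+_uk).$$
So the score of $x$ is $j-\sigma-d(A+_uk)\le k-d(T)$.

\textbf{Part 2.} Put $T''=T+_uk+_uk$. By induction on $|T|$, we have $d(T'',x)=d(T,x)$ for all $x\in T\setminus\{u\}$. Also $d(T'',u)=d(T,u)+4-2k\le d(T)$, and each new centre scores $k-d(T+_uk)\le d(T)$. Leaves can be ignored, so $d(T'')\le d(T)$.

For the reverse inequality it remains to show that $d(T'')\ge d(T,u)$. Write $d(T,u)=j-\sigma$ with $j=\deg_Tu$. Contracting all branches of $T$ at $u$ leaves a star $H$ with $j$ edges. The tree $H+_uk$ has maximum degree $k$, so \eqref{refl} with $b=0$ gives $d(H+_uk)=k-j$. By Proposition \ref{triangle},
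$$d(T'')\ge d(H+_uk+_uk)-\sigma\ge k-d(H+_uk)-\sigma=j-\sigma.$$

\textbf{Part 3.} Order the sizes so that $k_1\ge\dots\ge k_r$, and put $k_{r+1}=d(T)\le k_r$. Remove the stars in this order. Just before the $i$th removal the maximum degree is $k_i$, so \eqref{refl} applies with $b=0$. This gives
$$d(T')=k_1-k_2+\dots+(-1)^rk_{r+1}.$$
The right side counts the integers $t\ge1$ for which $t\le k_i$ holds for an odd number of $i$. These index the ones in the stated Nim-sum.
\end{proof}

\section{Two optimal players on a random tree}

We now prove Theorem \ref{main}. The plan is to add stars of many different sizes near one vertex of the random tree, and to show that this hardly changes the distribution of the score. By Theorem \ref{rules}, only the parity of the number of added stars of each size matters. The score thus becomes a Lipschitz function on a cube of dimension about $m_n$, and so it is concentrated. Inequality \eqref{refl} then locates its mean.

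Throughout, $C$ denotes an absolute constant that may change from line to line, and $\|\cdot\|$ is total variation distance.

\textbf{Encoding the tree.} For a word $\xi=(\xi_1,\dots,\xi_t)$ of non-negative integers, put $\pi(\xi)=\prod_i e^{-1}/\xi_i!$. Put $\psi(t,j)=e^{-t}t^j/j!$, with $\psi(0,0)=1$. We identify a rooted plane tree with the word listing its numbers of children in depth-first order. On such words, $\pi$ is the law of the Poisson$(1)$ Galton--Watson tree $\tau$. On the words of length $n$ and sum $n-1$, define the rotation-invariant probability measure
$$\PP_n(\xi)=\pi(\xi)/\psi(n,n-1).$$
We use three standard facts, all of which can be found in \cite{Janson}.
\begin{itemize}
\item Exactly one rotation of each such word is a plane tree $T(\xi)$ (the cycle lemma).
\item Under $\PP_n$, the trees $T(\xi)$ and $\TT_n$ have the same law up to isomorphism of unrooted trees.
\item For $1\le j\le t$, a forest of $j$ independent copies of $\tau$ has $t$ vertices with probability $\frac jt\psi(t,t-j)$ (the Otter--Dwass formula).
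\end{itemize}
Let $v_i$ be the vertex of $T(\xi)$ corresponding to the letter $\xi_i$, and let $\tau_i$ be the subtree formed by $v_i$ and its descendants. Then $\tau_i=\omega$ exactly when the word $\omega$ occurs in $\xi$, read cyclically, starting at position $i$. So for a plane tree $\omega$ with $t\le n$ vertices,
\begin{equation}\label{fringe}
\PP_n(\tau_i=\omega)=\pi(\omega)\frac{\psi(n-t,n-t)}{\psi(n,n-1)}\le C\pi(\omega)\sqrt{\frac n{n-t+1}}.
\end{equation}
By the third fact, the probability that $\tau$ has $t$ vertices and its root has $j\ge1$ children is at most $Ct^{-3/2}/(j-1)!$. Summing, and using \eqref{fringe}, gives
\begin{equation}\label{tails}
\pi(|\tau|>s)\le\frac C{\sqrt s},\qquad
\PP_n(\xi_i=j,\ |\tau_i|>n/2)\le\frac C{(j-1)!\sqrt n}.
\end{equation}
Each $\xi_i$ is binomial with parameters $n-1$ and $1/n$, so $\PP_n(\xi_i\ge r)\le1/r!$ and $\PP_n(\xi_i=0)\ge e^{-1}$.

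\textbf{The profile.} Fix a large $n$ and write $m=m_n$. Let $b$ be the least odd integer with $b\ge\log m$, and let
$$I=\{b,b+1,\dots,m-8\}.$$
We assume that $n$ is large enough that $5\le b<m-8$. Given a tree $T=T(\xi)$ of any order, add a new path $h_1,\dots,h_{4m+1}$, called the \emph{handle}, and join $h_1$ to $v_1$. For $S\subseteq I$, let $T^S$ be the result of also attaching a pendant $k$-star at $h_k$ for each $k\in S$. The \emph{profile} of $\xi$ is the function
$$F_\xi(S)=d(T^S),\qquad S\subseteq I.$$

\subsection{Results}

The first proposition says that attaching a $k$-star toggles one coordinate of the profile. The second shows that its hypothesis usually holds.

\begin{proposition}\label{toggle}
We have $|F_\xi(\emptyset)-d(T)|=1$. Let $k\in I$, and let $u$ be either $h_1$ or a vertex of $T$ such that no vertex of the path from $v_1$ to $u$ has more than $k-3$ children. Then
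$$d(T^S+_uk)=F_\xi(S\sd\{k\})\quad\text{for all }S\subseteq I.$$
\end{proposition}

\begin{proposition}\label{path}
Let $n$, $N$, $i$ and $r$ be any integers with $2\le i\le N+1\le n$ and $r\ge2$. Under $\PP_n$, the path from $v_1$ to $v_i$ contains a vertex with at least $r$ children with probability at most $C\sqrt N/(r-2)!$.
\end{proposition}

Next, planting one more copy of a common subtree is hard to detect.

\begin{proposition}\label{plant}
Let $n$, $N$ and $\ell$ be any integers with $1\le\ell,N\le n/4$. Let $\Omega$ be a non-empty set of plane trees with at most $\ell$ vertices, and put $q=\pi(\Omega)$. Choose $\omega\in\Omega$ with probability $\pi(\omega)/q$, and independently choose $i$ uniformly from $\{2,\dots,N+1\}$. Put $n'=n-|\omega|+1$, sample $\xi$ from $\PP_{n'}(\,\cdot\mid\xi_i=0)$, and replace its $i$th letter by $\omega$ to obtain $\xi^+$.

Then the law of $\xi^+$ is within $C\sqrt{\ell/(Nq)}$ of $\PP_n$ in total variation. Conditionally on $\omega$, the law of $\xi$ is within $C/\sqrt N$ of $\PP_{n'}$.
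\end{proposition}

Note that $T(\xi^+)$ is $T(\xi)$ with the leaf $v_i$ replaced by the tree $\omega$, and that $v_1$ is unaffected. The last two propositions are the symmetries that determine the score.

\begin{proposition}\label{invariance}
Uniformly over the sets $S\subseteq I$ whose elements have even sum, the laws of $F_\xi(S)$ and $F_\xi(\emptyset)$ under $\PP_n$ are at total variation distance $O(m^{-2})$.
\end{proposition}

\begin{proposition}\label{antipode}
With $\PP_n$-probability $1-O(m^{-2})$,
$$\bigl|F_\xi(S)+F_\xi(S\sd\{m-8\})-m\bigr|\le b+18\quad\text{for all }S\subseteq I.$$
\end{proposition}

\subsection{Proofs of Propositions \ref{toggle} to \ref{antipode}, and Theorem \ref{main}}

\begin{proof}[Proof of Proposition \ref{toggle}]
A path with $4m+1$ vertices is null. So by Proposition \ref{triangle}, $T^\emptyset$ has the same score as $T$ with one leaf added, which proves the first claim.

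Every vertex of the path from $u$ to $h_k$ has degree less than $k$ in $T^S$. By part 1 of Theorem \ref{rules}, we may move the new star to $h_k$. If $k\notin S$, the result is $T^{S\cup\{k\}}$. If $k\in S$, the two stars at $h_k$ cancel by part 2.
\end{proof}

\begin{proof}[Proof of Proposition \ref{path}]
The two ends of the path contribute at most $2/r!$. Any other vertex of the path has a child whose subtree contains exactly one of $v_1$ and $v_i$. A subtree $\tau_c$ occupies a cyclic interval of positions, so it contains exactly one of $v_h$ and $v_{h+i-1}$ for at most $2\min(|\tau_c|,N)$ values of $h$ modulo $n$. By rotation invariance, the expected number of interior vertices of the path with at least $r$ children is therefore at most
$$2\,\EE_n\Bigl[\mathbf 1_{\{\xi_1\ge r\}}\sum_{c:\ v_c\text{ is a child of }v_1}\min(|\tau_c|,N)\Bigr].$$
By \eqref{tails}, the mean of $\min(|\tau|,N)$ under $\pi$ is at most $C\sqrt N$. We use \eqref{fringe} when $|\tau_1|\le n/2$ and \eqref{tails} otherwise. This bounds the expectation by
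$$C\sum_{j\ge r}\frac{j\sqrt N}{j!}+C\sum_{j\ge r}\frac{jN}{(j-1)!\sqrt n},$$
which is at most $C\sqrt N/(r-2)!$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{plant}]
For a word of length $n$, let $Z$ be the number of $i\in\{2,\dots,N+1\}$ with $\tau_i\in\Omega$. By \eqref{fringe} and Stirling's formula,
$$\PP_n(\tau_i=\omega)=(1+O(\ell/n))\,\pi(\omega)\quad\text{for }\omega\in\Omega.$$
Given $\omega$ and $i$, the word $\xi^+$ has law $\PP_n(\,\cdot\mid\tau_i=\omega)$, since under both laws the other letters are independent Poisson variables conditioned on their sum. Averaging over $\omega$ and $i$, the density of $\xi^+$ with respect to $\PP_n$ is
$$(1+O(\ell/n))\frac Z{Nq}.$$

Let $i,j\in\{2,\dots,N+1\}$ with $|i-j|\ge\ell$. Words $\omega,\omega'\in\Omega$ placed at $i$ and $j$ do not overlap, so with $t=|\omega|+|\omega'|$,
$$\PP_n(\tau_i=\omega,\ \tau_j=\omega')=\pi(\omega)\pi(\omega')\frac{\psi(n-t,n-t+1)}{\psi(n,n-1)}=(1+O(\ell/n))\,\pi(\omega)\pi(\omega').$$
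The pairs with $|i-j|<\ell$ contribute at most $C\ell Nq$ to $\EE_nZ^2$. Hence
$$\EE_n\Bigl(\frac Z{Nq}-1\Bigr)^2\le\frac{C\ell}{Nq},$$
and the first claim follows from the Cauchy--Schwarz inequality. The same calculation, with $n'$ in place of $n$ and with $\Omega$ containing only the one-vertex tree, gives the second claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{invariance}]
Keeping $m$ and $I$ fixed, let $\mu_s$ be the law of the whole profile $F_\xi$ under $\PP_s$. For $k\in I$, define $(\theta_kF)(S)=F(S\sd\{k\})$. The maps $\theta_k$ are commuting bijections, and we also let them act on laws.

\textbf{Changing the order of the tree.} The paths with $5$ and $9$ vertices are null. So is the $7$-vertex tree formed by attaching two $3$-stars to one vertex, by part 2 of Theorem \ref{rules}. Replacing a leaf $v_i\ne v_1$ by a null tree does not change the profile, by Proposition \ref{triangle}. For $s\ge n/2$, apply Proposition \ref{plant} at order $s$, with $N=\lfloor s/4\rfloor$ and with $\Omega$ a single null tree on $5$ or $7$ vertices. It shows that $\mu_s$ is within $Cn^{-1/2}$ of both $\mu_{s-4}$ and $\mu_{s-6}$. Comparing through $\mu_{s+4}$, we obtain
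\begin{equation}\label{shift}
\|\mu_s-\mu_{s-2}\|\le Cn^{-1/2}\qquad(s\ge n/2).
\end{equation}

\textbf{Planting one star.} For $k\in I$, let $\Omega_k$ be the set of plane trees of the following form. The root has one child, this child has $k-1$ children, and the subtree of each of these is null and has at most $k^2$ vertices. Each $\omega\in\Omega_k$ has at most $k^3$ vertices. Null trees have odd order, so $|\omega|-1\equiv k\pmod2$. By \eqref{tails},
$$\pi(\Omega_k)\ge\frac{e^{-2}(\rho-C/k)^{k-1}}{(k-1)!}\ge\frac{\rho^k}{C\,k!}.$$
Let $s\in\{n-1,n\}$. Apply Proposition \ref{plant} at order $s$, with $\Omega=\Omega_k$, $\ell=k^3$ and
$$N=\min\bigl(\lfloor n/5\rfloor,\lfloor(k!)^{3/2}\rfloor\bigr).$$
Contracting the $k-1$ null branches shows that $F_{\xi^+}(S)=d(T(\xi)^S+_{v_i}k)$ for every $S$. By Proposition \ref{toggle}, we have $F_{\xi^+}=\theta_kF_\xi$ unless the path from $v_1$ to $v_i$ in $T(\xi)$ has a vertex with at least $k-2$ children. Conditioning on $\xi_i=0$ multiplies probabilities by at most $e$. So by Proposition \ref{path}, this exception has probability at most
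$$\frac{C\sqrt N}{(k-4)!}\le Ck^4(k!)^{-1/4}.$$

Let $s^*$ be the element of $\{n-1,n\}$ with $s^*\equiv s-k\pmod2$. The length $s-|\omega|+1$ of $\xi$ has the parity of $s^*$ and differs from it by at most $m^3$. Write $a_k=n\rho^k/k!$. The two estimates of Proposition \ref{plant}, the bound just obtained and \eqref{shift} together give
\begin{equation}\label{step}
\|\mu_s-\theta_k\mu_{s^*}\|\le\varepsilon_k:=C\left(\frac{k^4\rho^{-k/2}}{(k!)^{1/4}}+\sqrt{\frac{m^3}{a_k}}+\frac{m^3}{\sqrt n}\right).
\end{equation}

\textbf{Summing the errors.} The first term of $\varepsilon_k$ decays faster than any exponential in $k$, so its sum over $k\ge b$ is $O(e^{-2b})=O(m^{-2})$. The definition of $m$ gives $a_{m-1}>1$, and $a_{k-1}\ge ka_k$. Hence $a_k\ge(m-7)^7\,4^{m-8-k}$ for $k\in I$, and the second term also sums to $O(m^{-2})$. So does the third, because $m=O(\log n)$.

Now apply \eqref{step} once for each $k\in S$. As the elements of $S$ have even sum, we finish at order $n$. Thus $\mu_n$ is within $O(m^{-2})$ of its image under $\prod_{k\in S}\theta_k$. Evaluating the profile at $\emptyset$ proves the proposition.
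\end{proof}

\begin{proof}[Proof of Proposition \ref{antipode}]
Call a plane tree \emph{tame} if it is not null and each of its vertices has fewer than $b$ children. By considering separately the trees with more than $m^2$ vertices, we see that the probability $\lambda$ that $\tau$ is not tame satisfies
$$\lambda\le\rho+\frac Cm+\frac{m^2}{b!}\le\rho+\frac Cm.$$
In $\tau$, the number of children of the root whose subtrees are not tame is Poisson with mean $\lambda$. By \eqref{fringe} and \eqref{tails}, the $\PP_n$-probability that some vertex has at least $m+4$ such children is at most
$$Cn\frac{\lambda^{m+4}}{(m+4)!}+\frac{C\sqrt n}{m!}.$$
Since $m!\ge n\rho^m=n^{1-o(1)}$, this is $O(m^{-4})$. Assume that there is no such vertex.

Let $S\subseteq I$. In $T^S+_{h_1}(m+5)$, let $K$ be what remains after deleting every tame subtree $\tau_i$ of $T$ that does not contain $v_1$. The set $K\cap T$ contains $v_1$ and is closed under taking ancestors. So $K$ is a subtree, and it contains the handle and all the added stars. Every deleted vertex has degree at most $b$, and every vertex outside $T$ has degree at most $m+5$.

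Let $v\in K\cap T$. If a child of $v$ has a tame subtree avoiding $v_1$, that subtree is a branch disjoint from $K$ with score at least $1$. Hence $w(v)$ is at most the number of other branches at $v$. At most $m+3$ of these come from children whose subtrees are not tame. There are at most two more: the branch containing the parent and the branch containing the handle. So $w(v)\le m+5$, and the tree is $(m+5,b)$-bounded with core $K$. By \eqref{refl},
$$m+5\le d(T^S)+d\bigl(T^S+_{h_1}(m+5)\bigr)\le m+5+b.$$
Removing $13$ leaves from the last star changes the second score by at most $13$. By Proposition \ref{toggle}, it turns that score into $F_\xi(S\sd\{m-8\})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\xi$ have law $\PP_n$, and let $S$ be an independent, uniformly random subset of $I$. Call $\xi$ \emph{good} if it satisfies the conclusion of Proposition \ref{antipode}.

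As $b$ is odd, exactly one of $S$ and $S\sd\{b\}$ has even sum. Call it $S'$. Attaching a $b$-star changes a score by at most $b$, so $|F_\xi(S)-F_\xi(S')|\le b$ by Proposition \ref{toggle}. By Propositions \ref{toggle} and \ref{invariance}, we can therefore couple $\TT_n$ with $(\xi,S)$ so that, with probability $1-O(m^{-2})$,
\begin{equation}\label{couple}
\xi\text{ is good and }|d(\TT_n)-F_\xi(S)|\le b+1.
\end{equation}

\textbf{The mean.} Fix a good $\xi$. The sets $S$ and $S\sd\{m-8\}$ have the same law, so
\begin{equation}\label{mean}
\EE[F_\xi(S)\mid\xi]=\frac m2+O(b).
\end{equation}
Also $0\le F_\xi\le2m$ when $\xi$ is good. The score $d(\TT_n)$ is at most the maximum degree, which is less than $n$ and exceeds $3m$ with probability at most $n/(3m)!\le n^{-2+o(1)}$. The failure of \eqref{couple} thus contributes $o(1)$ to the means of $d(\TT_n)$ and $F_\xi(S)\mathbf 1_{\{\xi\text{ good}\}}$. It follows that
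$$\EE\,d(\TT_n)=\frac m2+O(b)=\frac m2+O(\log\log n).$$
By \eqref{W}, this is the first claim.

\textbf{Concentration.} Again fix a good $\xi$. For $j\in I$, let $y_j$ be the parity of the number of elements of $S$ that are at least $j$. The $y_j$ are independent uniform bits, and they determine $S$. Changing $y_b$ replaces $S$ by $S\sd\{b\}$, which changes $F_\xi(S)$ by at most $b$. Changing $y_j$ for $j>b$ replaces $S$ by $S\sd\{j-1,j\}$. With $R=S\sd\{j\}$, Proposition \ref{toggle} gives
$$F_\xi(S)=d(T^R+_{h_1}j),\qquad F_\xi(S\sd\{j-1,j\})=d\bigl(T^R+_{h_1}(j-1)\bigr).$$
These two trees differ by one leaf, so their scores differ by $1$.

We now use the bounded differences inequality \cite{McD}. If changing the $j$th of several independent variables changes a function $f$ by at most $c_j$, then $\PP(|f-\EE f|\ge t)\le2\exp(-2t^2/\sum_jc_j^2)$. Here $\sum_jc_j^2\le m+b^2$ and $b=o(\sqrt m)$. Together with \eqref{couple} and \eqref{mean}, this gives
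$$\PP\Bigl(\bigl|d(\TT_n)-1-\tfrac m2\bigr|\ge\tfrac12x\sqrt m\Bigr)\le2e^{-x^2/2}+o(1).$$
By \eqref{W}, this is the second claim. The remaining claims follow because $m\sim\log n/\log\log n$.
\end{proof}

\section{The opening guess}

The same tools bound the cost of opening at the centre of a pendant star.

\begin{proof}[Proof of Theorem \ref{opening}]
Let $T=B+_ug$ have maximum degree $\Delta$, and let $c$ be the centre of the $g$-star. Proposition \ref{reflect}, with $k=\Delta$ and $b=0$, gives
\begin{equation}\label{loss}
0\le d(T)-d(T,c)=d(T)+d(B)-g\le2(\Delta-g).
\end{equation}
Fix $0<\varepsilon<1$ and write $m=m_n$. The maximum degree of $\TT_n$ exceeds $(1+\varepsilon)m$ with probability at most $n/\lfloor(1+\varepsilon)m\rfloor!=o(1)$.

Put $k=\lceil(1-\varepsilon)m\rceil$, and let $\omega$ be a root with one pendant $k$-star attached. Then
$$\pi(\omega)=\frac{e^{-k-1}}{(k-1)!}=n^{-1+\varepsilon+o(1)}.$$
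Proposition \ref{plant}, with $\Omega=\{\omega\}$, $\ell=k+1$ and $N=\lfloor n/4\rfloor$, shows that $\TT_n$ has a pendant $k$-star with probability $1-o(1)$.

By \eqref{loss}, we thus have $d(\TT_n)-d(\TT_n,c_n)\le4\varepsilon m$ with probability $1-o(1)$. The result follows, since $d(\TT_n)/m\to1/2$ in probability by Theorem \ref{main}.
\end{proof}

\section{Possible directions for future research}

\subsection{A limiting distribution}

Theorem \ref{main} bounds the fluctuations of the score only from above. If the score were given exactly by a Nim-sum with independent uniform bits, as in part 3 of Theorem \ref{rules}, it would be binomial. A random tree does not satisfy the degree hypothesis of that formula at the smaller star sizes, and we have not proved a lower bound on the variance. Does $(d(\TT_n)-m_n/2)/\sqrt{m_n}$ converge to a non-degenerate normal distribution?

\subsection{Other extensions}

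Theorem \ref{opening} concerns only the first guess, and assumes optimal play afterwards. It would be interesting to find an efficiently computable strategy for the whole game that secures the advantage of Theorem \ref{main}.

Section 2 is deterministic, so it can also be applied to random plane trees, unlabelled trees and preferential attachment trees. Section 3 uses the Poisson offspring law, and those models would need new estimates. One can also ask for the winning probability on $\TT_n$ of the exploitative player of \cite{Andrews}, who faces an opponent guessing at random.

\end{document}
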